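# TRANSIENT SIMULATION TO RELATIVE ACCURACY VIA RE-PAIRED COUPLINGS

Claude

*Autonomous unpublished manuscript*

We consider the simulation of the initial transient $b(t)=Ef(X_t)-\pi f$ of a geometrically ergodic Markov chain. Estimators that follow one Markovian coupled pair can need work exponential in $t$ to reach a given relative accuracy, even with importance sampling. We instead simulate a population of weighted pairs, which exchange partners according to their empirical distribution. Suppose that the chain converges at geometric rate $\rho$, that the coupling contracts at rate $\lambda$ within the cells of a finite partition, and that moment conditions hold. If $\lambda<\rho$, our estimator is unbiased, requires no knowledge of $\pi$, and has error $O(\rho^t)$ for work $O(t^2)$. This covers every uniformly ergodic chain with a bounded continuous transition density, under the one-step maximal coupling. When $|b(t)|$ is of order $\rho^t$, the usual confidence intervals are valid uniformly in $t$. Under a minorization condition the order $t^2$ cannot be improved. If $\lambda>\rho$, the best possible worst-case work is $(\lambda/\rho)^{2t}$ up to polynomial factors, over chains whose convergence bound may carry a prefactor $t$.

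## 1. INTRODUCTION

Let $X=\{X_t:t=0,1,\ldots\}$ be a Markov chain with transition kernel $P$, initial distribution $\mu$, and stationary distribution $\pi$. For a real function $f$ on the state space, we study the simulation of

$$b(t)=Ef(X_t)-\pi f. \tag{1.1}$$

This is the part of a performance measure that steady-state analysis misses. It is typically exponentially small in $t$, so an estimate is informative only if its error is comparably small.

*Example 1:* A transient measure $\sum_tG(t)Ef(X_t)$ differs from its steady-state approximation by $\sum_tG(t)b(t)$.

*Example 2:* A time average of $n$ observations, taken after a warm-up of length $t$, has bias $n^{-1}\sum_{s=t}^{t+n-1}b(s)$.

*Example 3:* When $|b(t)|$ is of order $\rho^t$, an estimate with bounded relative error determines the relaxation rate $\rho$ to within $O(1/t)$.

Glynn and Wong [12] couple $X$ with a stationary version $X^*$ and average copies of $\Delta=f(X_t)-f(X_t^*)$. Wong, Glynn, and Iglehart [21] replace $\pi$ by an empirical approximation. Later methods [4, 11, 15, 16] avoid $\pi$ by coupling $X$ with a lagged copy. Each of these methods keeps the two members of a pair together throughout the simulation.

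Two difficulties arise for large $t$. First, $\Delta$ vanishes unless the coupling time $T$ exceeds $t$, so its relative variance is at least $1/P(T>t)-1$. The effect is visible in Table 4 of [21], where a nominal 95% interval has coverage 60% at $t=50$. Rare-event techniques address this difficulty.

The second difficulty is cancellation. The tail $P(T>t)$ can be exponentially larger than $|b(t)|$, so that the surviving pairs contribute nearly equal amounts of both signs. Griffeath's maximal coupling [13] has the right tail, but its construction uses the transient distributions themselves. Burdzy and Kendall [6] showed that a Markovian coupling with the right exponent need not exist.

We remove the second difficulty by simulating many pairs. Suppose that one pair has its first member in a region $A$ and its second in $A'$, while another has the reverse. Exchanging partners leaves the estimate unchanged and produces two pairs whose members are close together. The coupling then needs to work only for nearby states.

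Our results are:

1. a nonasymptotic error bound governed by the convergence rate of the chain and the *local* contraction rate of the coupling (Theorem 1);
2. when the local rate is the faster one, an unbiased estimator of $b(t)$ with error $O(\rho^t)$ and work $O(t^2)$, with confidence intervals (Theorem 2);
3. in the same regime, a total variation bound that matches the maximal coupling up to a geometric delay and a sampling error (Theorem 3);
4. lower bounds over all adaptive simulation procedures, showing that the order $t^2$ and the threshold between the two rates are sharp (Theorems 4 and 5).

Several ingredients have precedents. Cancellation of signed particles is used in fermion Monte Carlo, with explicit kernels in continuous space [1] and by exact coincidence in discrete space [5]. Lim and Weare [18] and Lu and Wang [19] analyze such iterations for finite matrices. For a finite state space with one-point cells, Theorem 1 is a result of their type. Kalos and Pederiva [17] move opposite particles by a coupling. Assaraf, Caffarel, and Khelif [2] showed that this reduces the exponential instability but does not in general remove it.

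Opposite weights can also be cancelled directly within cells, at the price of a bias [9]. Here the coupling carries the discrepancy, so there is no bias. Transport-based matching has been used to couple particle filters [20], and relative variance of order $t/N$ is familiar for $N$ particles with positive weights [8]. We obtain that order for signed weights on a general state space, using only a simulator of the coupling, and we determine the cost when it is unattainable.

Section 2 describes the algorithm and states the results. Section 3 works through examples, and Section 4 contains the proofs.

## 2. DESCRIPTION OF THE ALGORITHM AND MAIN RESULTS

Let the state space $S$ be a complete separable metric space. A *call* takes any pair $(x,y)$ and returns $(X',Y')$ from a kernel $\bar P$ whose marginals are $P(x,\cdot)$ and $P(y,\cdot)$. Work is the number of calls. A continuous-time process can be treated by observing it at integer times. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|$ for total variation distance.

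Fix a measurable partition of $S$ into cells $A_1,\ldots,A_K$, and write $x\sim y$ if $x$ and $y$ share a cell. Fix a measurable $V:S\to[1/2,\infty)$ with $\sup PV/V<\infty$ and $\pi V<\infty$. A *cost* is a measurable function $c$ such that $c(x,x)=0$ and

$$0\le c(x,y)\le V(x)+V(y),\qquad\text{with equality on the right if }x\not\sim y. \tag{2.1}$$

Let $[g]$ be the least $a$ such that $|g(x)-g(y)|\le a\,c(x,y)$ for all $x,y$, and put

$$\tau(k)=\sup\{[P^kg]:[g]\le1\}.$$

The main example is $c_V(x,y)=(V(x)+V(y))I(x\ne y)$, for which $\tau(k)$ measures convergence in $V$-norm [14]. When $V\equiv1/2$ we call this the *total variation case*. Then $\tau(k)=\sup_{x,y}\|P^k(x,\cdot)-P^k(y,\cdot)\|$.

Our assumptions involve constants $\lambda\ge0$, $0<\rho<1$, $p\ge2$, and $B,\beta,D\ge1$.

**A1.** $E_{x,y}\,c(X',Y')\le\lambda c(x,y)+B\,I(x\not\sim y)$ for all $x,y$.

**A2.** $E_{x,y}\,c(X',Y')^p\le\beta^pc(x,y)^p$ for all $x,y$.

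**A3.** $\tau(k)\le D\rho^k$ for all $k\ge0$.

Assumption A3 does not involve the coupling. In the total variation case, A1 says only that equal states move together and that two states in one cell meet with probability at least $1-\lambda$.

The algorithm maintains a finite weighted list of pairs, viewed as a measure $\gamma_s$ on $S\times S$. Writing $\gamma(\phi)=\int\phi\,d\gamma$, define

$$\nu_s(g)=\int(g(x)-g(y))\,\gamma_s(dx,dy),\qquad L_s=\gamma_s(c),\qquad U_s=\frac12\sum_{j=1}^K|\nu_s(I_{A_j})|.$$

Start with $N$ independent copies of a pair $(X_0,Y_0)$, each of weight $1/N$. The marginal laws $\mu$ and $\mu'$ of this pair may be any laws that integrate $V$. One step has three parts.

**(a) Re-pair.** Break every pair whose members lie in different cells into a positive particle $x$ and a negative particle $y$. In each cell, join as much positive weight as possible to negative weight, dividing weights when necessary. Join the remaining positive and negative weight by any fixed rule. Together with the unbroken pairs, this gives $\gamma_s'$.

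**(b) Resample.** Let $M_s=\gamma_s'(c)$. If $M_s=0$, all later lists are empty. Otherwise draw $N$ pairs independently from $c(x,y)\gamma_s'(dx,dy)/M_s$. Give a drawn pair $(x,y)$ the weight $M_s/(Nc(x,y))$.

**(c) Move.** Advance each drawn pair by an independent call to $\bar P$. This gives $\gamma_{s+1}$.

A step takes at most $N$ calls and $O(N+K)$ further operations. The constants in A1–A3 do not enter it. Re-pairing leaves $\nu_s$ unchanged. By Eq. (2.1) and the construction, it also satisfies

$$M_s\le L_s,\qquad \gamma_s'\{(x,y):x\not\sim y\}=U_s. \tag{2.2}$$

**THEOREM 1:** *Assume* A1, A2, *and* A3 *for $k\le t$, and suppose $m_0=\|c(X_0,Y_0)\|_p<\infty$. Set*

$$\epsilon_N=\frac{2(p-1)\beta}{\sqrt N},\qquad \Lambda=\frac{BD}{\rho^2}\sum_{j=0}^t\Big(\frac{\lambda+\epsilon_N}{\rho}\Big)^j,\qquad z=2\epsilon_N^2\Lambda^2(t+1).$$

*If $[f]<\infty$, then $E\nu_t(f)=\mu P^tf-\mu'P^tf$, and*

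$$\|\nu_t(f)-E\nu_t(f)\|_p\le[f]\,D\,m_0\,\rho^t\sqrt{\frac{e^{Kz}-1}{K}}. \tag{2.3}$$

If $\lambda<\rho$ and $N$ exceeds a constant, then $\Lambda$ is bounded and $z=O((t+1)/N)$. An error of $\varepsilon\rho^t$ therefore costs $O(t^2(K+\varepsilon^{-2}))$ calls. If $\lambda=\rho$, the same bound gives $O(t^4(K+\varepsilon^{-2}))$.

The proof uses no property of re-pairing beyond Eq. (2.2) and the preservation of $\nu_s$. When $c=c_V$, we may therefore break all unmet pairs, match within the finest of a nested family of partitions, and pass the leftovers to successively coarser ones. Theorem 1 then holds for all these partitions at once, so the cell size need not be chosen in advance.

To estimate $b(t)$ without knowing $\pi$, we use the lagged start and random truncation of Glynn and Rhee [11]. Take $X_0\sim\mu$ and $Y_0\sim P(X_0,\cdot)$, so that $E\nu_s(f)=b(s)-b(s+1)$. Fix $q\in[\rho,1)$, let $J$ be independent of the simulation with $P(J\ge j)=q^j$, and put

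$$\hat b(t)=\sum_{j=0}^Jq^{-j}\nu_{t+j}(f). \tag{2.4}$$

**THEOREM 2:** *Assume* A1–A3 *with $\lambda<\rho$, and suppose $[f]<\infty$ and $m_0<\infty$. There are constants $N_0$ and $C$, independent of $t$, for which the choice $N=t+N_0$ has the following properties.*

*(i) The estimator $\hat b(t)$ is unbiased for $b(t)$, satisfies $\|\hat b(t)\|_p\le C\rho^t$, and has expected work at most $C(t+1)^2$.*

*(ii) Suppose also that $p\ge3$ and $\inf_{t\ge t_0}|b(t)|/\rho^t>0$. Let $\bar b_m$ and $s_m$ be the empirical mean and standard deviation of $m\ge2$ independent replications. Then, with $\Phi$ the standard normal distribution function,*

$$\sup_{t\ge t_0}\ \sup_x\left|P\Big(\frac{\sqrt m\,(\bar b_m-b(t))}{s_m}\le x\Big)-\Phi(x)\right|\le\frac C{\sqrt m}.$$

The ratio is read as zero if $s_m=0$. Under (ii), relative error $\varepsilon$ costs $O(t^2/\varepsilon^2)$ calls, and the usual normal interval has coverage error $O(m^{-1/2})$ uniformly in the horizon. Also, $|\bar b_m|^{1/t}=\rho+O(1/t)$ with probability $1-O(1/m)$. For fixed $m$, this error is of the order of the inverse square root of the work.

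The surviving weight $L_t$ is itself informative. It plays the role of $I(T>t)$ in the coupling inequality.

**THEOREM 3:** *In the total variation case, let $\delta(t)=\|\mu P^t-\mu'P^t\|$. For every chain, coupling, partition, and $N$, we have $\delta(t)\le EL_t$. If* A1 *and* A3 *hold with $\lambda<\rho$, there are constants $N_0$ and $C$ such that, for all $t$ and $N\ge t+N_0$,*

$$EL_t\le\lambda^t+(1-\lambda)\sum_{j=0}^{t-1}\lambda^j\delta(t-1-j)+C\rho^t\sqrt{\frac{t+1}N}. \tag{2.5}$$

The first two terms equal $P(T^*+\Gamma>t)$. Here $T^*$ is the maximal coupling time, with tail $\delta$, and $\Gamma$ is an independent geometric variable on $\{1,2,\ldots\}$ with success probability $1-\lambda$. Thus $EL_t$ is an upper bound that is always valid and, under the stated assumptions, is $O(\rho^t)$. Bounds based on the meeting time of one pair, as in [4], inherit the exponent of that meeting time.

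We turn to lower bounds. A *procedure* knows $S$, the partition, and $f$. It may sample from $\mu$, randomize, call $\bar P$ at adaptively chosen pairs, and stop at a random time. It need not be unbiased.

Let $\bar\pi$ be the law of $(Z,Z)$ for $Z\sim\pi$, and put $\bar P_h=(1-h)\bar P+h\bar\pi$. The corresponding chain has the same stationary distribution. It also inherits A1–A3 with the same constants.

**THEOREM 4:** *Suppose $\bar P((x,y),\cdot)\ge\kappa\bar\pi$ for all $x,y$ and some $\kappa>0$. Let $t\ge3$, $b(t)\ne0$, $0<\varepsilon\le1/2$, and $h=3\varepsilon/t$. Suppose a procedure has relative error at most $\varepsilon$ with probability at least $3/4$ under both $\bar P$ and $\bar P_h$. Then its expected work under $\bar P$ is at least $\kappa t^2/(36\varepsilon^2)$, even if it knows $\pi$.*

The minorization holds for the one-step maximal coupling whenever the transition density is bounded above and away from zero.

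The next result identifies the cost when the coupling is locally slower than the chain. Fix $K$, $\rho\in(0,1)$, and $\lambda\in[0,1]$. Consider all models in the total variation case that have $|f|\le1$, have at most $K$ cells, and satisfy A1 and A3 with $B=1$ and $D=t$. Let $W(t)$ be the least worst-case expected work among procedures that, on every such model, estimate $b(t)$ within $\rho^t/2$ with probability at least $3/4$.

**THEOREM 5:** *There is a constant $C$ such that $W(t)\le Ct^8\max(1,\lambda/\rho)^{2t}$ for $t\ge1$, and the re-pairing algorithm attains this bound. If $\lambda>\rho$, then*

$$W(t)\ge\frac1{1000}\Big(\frac\lambda\rho\Big)^{2t}.$$

So $W(t)$ is polynomially bounded exactly when $\lambda\le\rho$. Otherwise, re-pairing has the best possible exponent.

It remains to verify A1 and A2. Call a coupling *local* if, uniformly over $x,y$ in any compact set,

$$P_{x,y}\big(X'\ne Y'\ \text{and}\ (X',Y')\ne(x,y)\big)\to0\qquad\text{as }\operatorname{dist}(x,y)\to0.$$

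This includes the requirement that equal states move together. The following couplings are local:

- the independent coupling, run until meeting, on a discrete space;
- the one-step maximal coupling of a kernel that is continuous in total variation;
- the Metropolis–Hastings coupling with maximally coupled proposals and a common acceptance uniform [15], when the target and proposal densities are positive and continuous.

**PROPOSITION 1:** *Let $c=c_V$, let the coupling be local, and suppose $PV^p\le\beta^pV^p$. Then* A2 *holds. Suppose further that there are a compact set $F$ and numbers $0\le\lambda'<\lambda$ such that:*

- *$V$ is bounded on $F$, and $PV\le\lambda V$ outside $F$;*
- *only finitely many $x\in F$ have $P(x,\{x\})>\lambda'$.*

*Then* A1 *holds for some finite partition and some $B$.*

The first corollary treats the densities considered in Proposition 3 of [21], with a time step of one.

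**COROLLARY 1:** *Suppose $P(x,dy)=\varphi(x,y)\eta(dy)$, where $\eta$ is a probability and $\varphi$ is bounded and continuous. Use the one-step maximal coupling. Let $\rho\in(0,1)$ be any number with $\sup_x\|P^k(x,\cdot)-\pi\|=O(\rho^k)$. Then* A1–A3 *hold with $\lambda<\rho$ and $p=3$, for some bounded $V$ and some partition. Theorem 2 thus applies to every $\mu$ and every bounded $f$.*

The second corollary requires no comparison between $\lambda$ and $\rho$.

**COROLLARY 2:** *Let the coupling be local. Suppose $V$ has compact sublevel sets, $\sup PV^2/V^2<\infty$, and* A3 *holds for $c_V$. Let $|f|\le V$ and $\mu V^2+\mu'V^2<\infty$. For every $\rho'>\rho$ there are a partition and fixed integers $k,N$ with the following property. Re-pairing and resampling every $k$ steps gives an unbiased estimator of $\mu P^tf-\mu'P^tf$ with root mean square error $O((\rho')^t)$ and work $O(t)$.*

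The number of cells can be exponential in the dimension of $S$, and some power of $K$ is unavoidable in the work. Indeed, the chains used to prove Theorem 5 have $e^{O(t)}$ states. With one-point cells they satisfy A1 with $\lambda=0$, yet they require work exponential in $t$.

## 3. EXAMPLES

The comparisons in this section are exact calculations.

Our first model shows that importance sampling and splitting cannot substitute for re-pairing. On $S=\{0,\ldots,6\}$, let

$$X_{t+1}=\zeta_{t+1}-X_t\pmod 7,\qquad X_0=0,$$

where the $\zeta_t$ are independent and uniform on $\{1,2,4\}$. Take $f(x)=2^x$. The matrix $P$ is symmetric, and the supports of any two distinct rows share exactly one point. Hence

$$P^2(x,\cdot)=\tfrac29\delta_x+\tfrac79\pi .$$

It follows that A3 holds with $\rho=\sqrt2/3$ and that $b(t+2)=\frac29b(t)$. Since $b(0)$ and $b(1)$ are nonzero, $|b(t)|$ is of order $\rho^t$. With one-point cells and the independent coupling, Theorem 2 gives bounded relative error for work $O(t^2)$.

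Now couple $X$ with a stationary version $X^*$. We allow any rule under which, given the joint past, the next pair is a coupling of the two current rows of $P$. By a *splitting scheme* we mean one that produces $n$ pairs $(x_i,y_i)$ at time $t-1$, with weights $w_i\ge0$ satisfying

$$E\sum_iw_iI(x_i\ne y_i)=P(X_{t-1}\ne X^*_{t-1}).$$

It then advances these pairs conditionally independently and reports $\sum_iw_i(f(X_i')-f(Y_i'))$.

**PROPOSITION 2:** *There is an absolute constant $a>0$ such that the following hold for every such coupling. Each importance sampling estimator of $E[f(X_t)-f(X^*_t)]$ has second moment at least $a2^tb(t)^2$. For each splitting scheme, the variance multiplied by $En$ is at least $a2^tb(t)^2$.*

Next consider the autoregression $X_{t+1}=rX_t+Z_{t+1}$, with standard normal noise and $0<|r|<1$. Use the maximal coupling and $V(x)=1+x^2$. Proposition 1 gives A1 for every $\lambda>r^2$. The $V$-norm distance between $P^k(x,\cdot)$ and $P^k(0,\cdot)$ is $O(|r^kx|+|r^kx|^2)$ for $k\ge1$, so A3 holds with $\rho=|r|$. Theorem 2 therefore applies.

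The $M/M/1$ waiting time chain studied in [21] is a boundary case. Its transient decays like a power of $t$ times an exponential, so the hypothesis of Theorem 2(ii) fails. Corollary 2 still applies, with the maximal coupling and an exponential $V$.

Finally, the members of a pair need never meet. Suppose the cells have diameter at most $h$. Suppose also that whenever $x\sim y$, with probability at least $1-a\operatorname{dist}(x,y)$ the successors share a cell and lie within distance $r\operatorname{dist}(x,y)$. Take $V\equiv1/2$, and let $c=(\operatorname{dist}/h)^{1/2}$ within cells. For $x\sim y$,

$$E_{x,y}\,c(X',Y')^2\le(r+ah)\,c(x,y)^2.$$

Thus A1 and A2 hold with $p=2$ and $\lambda=(r+ah)^{1/2}$.

## 4. PROOFS

**PROOF OF THEOREM 1:** We use Burkholder's inequality [7], followed by Minkowski's inequality. For martingale differences $\xi_i$ in a Hilbert space and $p\ge2$, these give

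$$\Big\|\sum_i\xi_i\Big\|_p\le(p-1)\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2}. \tag{4.1}$$

Let $\mathcal F_s$ be the history through the construction of $\gamma_s$. Put $\ell_s=\|L_s\|_p$ and $\ell_{-1}=m_0$. Then $\ell_0\le m_0$.

Let $\phi$ be a function from $S\times S$ to a Euclidean space, with $|\phi|\le ac$. Given $\mathcal F_s$, the quantity $\gamma_{s+1}(\phi)$ is the average of $N$ independent copies of $Z=M_s\phi(X',Y')/c(x,y)$. By A2, $\bar P\phi$ vanishes wherever $c$ does. Using A2 and Eq. (2.2), we obtain

$$E[Z\mid\mathcal F_s]=\gamma_s'(\bar P\phi),\qquad\|Z\|_p\le a\beta\ell_s. \tag{4.2}$$

In particular, every $\ell_s$ is finite. Similarly, $\gamma_0(\phi)$ is an average of independent terms of norm at most $a\ell_{-1}$.

Take $\phi(x,y)=g(x)-g(y)$, with $[g]<\infty$. Then $\bar P\phi(x,y)=Pg(x)-Pg(y)$. Since re-pairing preserves $\nu_s$, we have $E[\nu_{s+1}(g)\mid\mathcal F_s]=\nu_s(Pg)$. This proves unbiasedness. It also gives the martingale decomposition

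$$\nu_s(g)-E\nu_s(g)=\big(\nu_0(P^sg)-E\nu_0(P^sg)\big)+\sum_{j=1}^s\big(\nu_j(P^{s-j}g)-\nu_{j-1}(P^{s-j+1}g)\big).$$

The term for step $j$ is a sum of $N$ martingale differences, each of norm at most $2\beta[g]\tau(s-j)\ell_{j-1}/N$. Define

$$u_j=\rho^{-j}\ell_{j-1},\qquad Q_s^2=\sum_{j=0}^su_j^2,\qquad Q_{-1}=0.$$

By Eq. (4.1) and A3, for $s\le t$,

$$\|\nu_s(g)-E\nu_s(g)\|_p\le[g]\,D\rho^s\epsilon_NQ_s. \tag{4.3}$$

Thus past sampling errors are damped at the rate of the chain, whatever the coupling.

We next bound $U_s$. Let $H=(I_{A_1},\ldots,I_{A_K})$. The indicator of any union of cells has seminorm at most one, by Eq. (2.1). Therefore

$$|P^kH(x)-P^kH(y)|_2\le|P^kH(x)-P^kH(y)|_1\le2\tau(k)c(x,y).$$

The argument for Eq. (4.3) applies to the vector $H$. Since $U_s=\frac12|\nu_s(H)|_1$ and $|\cdot|_1\le\sqrt K|\cdot|_2$,

$$\|U_s\|_p\le\tfrac12|E\nu_s(H)|_1+D\rho^s\sqrt K\epsilon_NQ_s\le D\rho^s\big(m_0+\sqrt K\epsilon_NQ_s\big). \tag{4.4}$$

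Now take $\phi=c$ in Eq. (4.2). By A1 and Eq. (2.2),

$$E[L_{s+1}\mid\mathcal F_s]\le\lambda L_s+BU_s.$$

By Eq. (4.1), the deviation of $L_{s+1}$ from this conditional mean has norm at most $\epsilon_N\ell_s$. Hence $\ell_{s+1}\le(\lambda+\epsilon_N)\ell_s+B\|U_s\|_p$. Substituting Eq. (4.4) gives

$$u_{s+2}\le\frac{\lambda+\epsilon_N}{\rho}\,u_{s+1}+\frac{BD}{\rho^2}\big(m_0+\sqrt K\epsilon_NQ_s\big).$$

We have $u_0=m_0$ and $u_1\le m_0/\rho$, and $Q_s$ is nondecreasing. Iteration therefore yields

$$u_s\le\Lambda\big(m_0+\sqrt K\epsilon_NQ_{s-1}\big),\qquad0\le s\le t.$$

Put $y_s=m_0^2+K\epsilon_N^2Q_s^2$. Then $u_s^2\le2\Lambda^2y_{s-1}$, so $y_s\le(1+2K\epsilon_N^2\Lambda^2)y_{s-1}$. Since $y_{-1}=m_0^2$,

$$K\epsilon_N^2Q_t^2\le m_0^2(e^{Kz}-1). \tag{4.5}$$

Equations (4.3) and (4.5) prove Eq. (2.3). ■

**PROOF OF THEOREM 2:** Choose $N_0$ so that $\epsilon_{N_0}\le(\rho-\lambda)/2$. For $N\ge N_0$, the quantity $\Lambda$ is bounded independently of $N$ and the horizon. Also, $|E\nu_s(f)|\le[f]Dm_0\rho^s$. Theorem 1 thus provides a constant $C_1$ with

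$$\|\nu_s(f)\|_p\le C_1\rho^se^{C_1(s+1)/N}\qquad\text{for all }s.$$

Increase $N_0$ until $\rho^{1/p}e^{C_1/N_0}<1$. Since $J$ is independent, $q\ge\rho$, and $N=t+N_0$,

$$\|\hat b(t)\|_p\le\sum_{j\ge0}q^{-j(1-1/p)}\|\nu_{t+j}(f)\|_p\le C_1e^{C_1}\rho^t\sum_{j\ge0}\big(\rho^{1/p}e^{C_1/N_0}\big)^j\le C\rho^t.$$

Expectations may therefore be taken term by term. Since $|b(s)|\le[f]\tau(s)(\mu V+\pi V)\to0$,

$$E\hat b(t)=\sum_{j\ge0}\big(b(t+j)-b(t+j+1)\big)=b(t).$$

The expected work is at most $N(t+1+EJ)$. This proves (i).

For (ii), the conditional means of $\hat b(t)$ on $\{J=0\}$ and on $\{J\ge1\}$ differ by $b(t+1)/q$. Hence

$$\operatorname{var}\hat b(t)\ge\frac{1-q}q\,b(t+1)^2.$$

For $t\ge t_0$ this is at least a positive constant times $\rho^{2t}$. By (i), the ratio $E|\hat b(t)-b(t)|^3/(\operatorname{var}\hat b(t))^{3/2}$ is then bounded. Bentkus and Götze [3] proved that the Kolmogorov distance between Student's statistic and the normal law is at most an absolute constant times this ratio, divided by $\sqrt m$. This gives (ii). ■

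**PROOF OF THEOREM 3:** In the total variation case, resampling discards only pairs with $x=y$, and the total weight never increases. So $\nu_t(g)$ is unbiased for bounded $g$, with no assumptions. Since $|\nu_t(I_A)|\le L_t$ for every measurable $A$, we get $\delta(t)\le EL_t$.

Under A1, assumption A2 holds with $\beta=1$ and $p=2$. After re-pairing, the unmet pairs within cells have total weight $M_s-U_s$. Thus

$$EL_{s+1}\le\lambda E(M_s-U_s)+EU_s\le\lambda EL_s+(1-\lambda)EU_s.$$

We have $\frac12|E\nu_s(H)|_1\le\delta(s)$. For $s\le t$ and $N\ge t+N_0$, Eqs. (4.4) and (4.5) therefore give

$$EU_s\le\delta(s)+C\rho^s\sqrt{(t+1)/N}.$$

Iterating from $L_0\le1$ and using $\lambda<\rho$ proves Eq. (2.5). ■

**PROOF OF THEOREM 4:** Under $\bar P_h$ the transient is $(1-h)^tb(t)$. Since

$$(1-h)^t\le e^{-3\varepsilon}<\frac{1-\varepsilon}{1+\varepsilon},$$

the intervals of acceptable answers for the two models are disjoint.

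Fix a pair $(x,y)$, and let $r\le1/\kappa$ be the density of $\bar\pi$ with respect to $\bar P((x,y),\cdot)$. Relative entropy is bounded by the chi-square divergence. As $h\le1/2$, the relative entropy of one call under $\bar P$, with respect to the same call under $\bar P_h$, is at most

$$\int\frac{h^2(r-1)^2}{1-h+hr}\,d\bar P\le\frac{2h^2}\kappa.$$

Let $W<\infty$ be the expected work under $\bar P$. By the chain rule, the records of the procedure, cut off after $n$ calls, have relative entropy at most $2h^2W/\kappa$ for every $n$.

Consider the event of stopping within $n$ calls with an answer acceptable for $\bar P$. Its probability tends to a limit of at least $3/4$ under $\bar P$, and is at most $1/4$ under $\bar P_h$. Pinsker's inequality gives $2h^2W/\kappa\ge1/2$, which is the assertion. ■

**PROOF OF THEOREM 5:** *Upper bound.* Put $R=\max(1,\lambda/\rho)$. Let $s$ be the least integer with $2t\rho^s\le1/4$, and obtain $Y_0$ by running the chain for $s$ steps from $X_0$. The bias of $\nu_t(f)$ for $b(t)$ has absolute value $|b(t+s)|\le\rho^t/4$.

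Apply Theorem 1 with $p=2$, $\beta=1$, $[f]\le2$, and $m_0\le1$. For $N\ge t^2$ we have $\Lambda\le Ct^2R^t$, and hence $z\le Ct^5R^{2t}/N$. When $Kz\le1$, the standard deviation is at most $2t\rho^t\sqrt{2z}$. Taking $N$ to be a large multiple of $t^7R^{2t}$ makes it at most $\rho^t/8$. Chebyshev's inequality gives the required accuracy, and the work is at most $N(t+s)$.

*The chain for the lower bound.* Let $\theta=\rho/\lambda<1$ and $n=\lceil50\theta^{-4t}\rceil$. A hidden state consists of signs $(z_0,\ldots,z_t)$ and a tag in $\{1,\ldots,n\}$. Define a kernel $Q$ as follows. Independently for each $i<t$, the new sign $z_i'$ copies $z_{i+1}$ with probability $\theta$ and is otherwise a fresh uniform sign. The sign $z_t'$ and the tag are fresh and uniform. The uniform distribution $\pi$ is stationary for $Q$. Put

$$P(x,\cdot)=\lambda Q(x,\cdot)+(1-\lambda)\pi,\qquad f=z_0.$$

Under the coupling, equal states move together. Distinct states jump to a common uniform state with probability $1-\lambda$, and otherwise make independent $Q$-moves. So A1 holds with a single cell.

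After $k\ge1$ steps of $Q$, at most $t$ of the original signs can remain, and each remains with probability $\theta^k$. Hence $\tau(k)\le t\lambda^k\theta^k=t\rho^k$. Moreover $\pi f=0$ and $P^tf=\rho^tz_t$.

Relabel the states by a uniformly random bijection that preserves $z_0$, and start the chain at a fixed label. Every relabeled model belongs to the class. Its transient is $b(t)=\sigma\rho^t$, where $\sigma$ is the hidden sign $z_t$ of the starting state. Averaged over relabelings, $\sigma$ is uniform.

*Reduction to a tree.* Suppose a procedure succeeds with worst-case expected work $W<\theta^{-2t}/1000$. Cut it off after $8W$ calls. By Markov's inequality, the sign of its answer still equals $\sigma$ with probability at least $5/8$. Each call to $\bar P$ can be imitated with at most two calls to $Q$. So we may assume that the procedure makes at most $m=\lfloor16W\rfloor$ calls to $Q$.

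Reveal the bijection only as needed, and compare with the following ideal experiment. Each label named for the first time, including the starting label, receives independent uniform $z_1,\ldots,z_t$ and a uniform tag. Each $Q$-move is reported under a uniformly chosen unused label with the correct $z_0$. The two experiments can be coupled to agree unless two of the at most $2m+1$ tags coincide. This has probability at most $(2m+1)^2/n<1/40$.

In the ideal experiment the procedure therefore guesses $\sigma$ with probability at least $0.6$. By Pinsker's inequality, the mutual information between $\sigma$ and its record is at least $0.02$.

In that experiment the calls grow a forest. In the tree of the starting state, attach to each vertex of depth $j\le t$ its sign $z_{t-j}$. The root carries $\sigma$. Each child copies its parent's sign with probability $\theta$ and otherwise receives a uniform sign. These signs are observed only at depth $t$. All other signs and all tags are generated from independent randomness, and we may reveal them. This is the broadcast process of Evans, Kenyon, Peres, and Schulman [10], except that the tree is chosen adaptively.

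*Information in one call.* Only a call that creates a vertex of depth $t$ can carry information about $\sigma$. Condition on the record before such a call. The procedure's choices depend only on that record. So the conditional law of the attached signs is proportional to $\prod_{\{u,v\}}(1+\theta\sigma_u\sigma_v)$, where the product is over edges and the observed leaves are held fixed.

Sum out all vertices off the path from the root to the new leaf. The signs along the path form a binary Markov chain. Each adjacent pair has a probability table satisfying

$$\frac{p_{++}p_{--}}{p_{+-}p_{-+}}=\Big(\frac{1+\theta}{1-\theta}\Big)^2.$$

Put $a=\sqrt{p_{++}p_{--}}$ and $a'=\sqrt{p_{+-}p_{-+}}$. By the Cauchy–Schwarz inequality, the product of the two row sums is at least $(a+a')^2$. The same holds for the column sums. The correlation of the pair is therefore nonnegative and at most

$$\frac{a^2-a'^2}{(a+a')^2}=\frac{a-a'}{a+a'}=\theta.$$

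Correlations multiply along a binary Markov chain. So the conditional correlation between $\sigma$ and the new leaf is at most $\theta^t$. For two binary variables, mutual information is at most the chi-square divergence from independence, which equals the squared correlation. Each call thus adds at most $\theta^{2t}$ to the mutual information. The total is at most $m\theta^{2t}<0.016$, a contradiction. ■

**PROOF OF PROPOSITION 1:** For $x\ne y$, Minkowski's inequality gives $\|c(X',Y')\|_p\le\beta(V(x)+V(y))$. Equal states move together. So A2 holds.

Take as cells the complement of $F$, each point of $F$ with $P(x,\{x\})>\lambda'$, and finitely many sets of diameter at most $h$ that partition the rest of $F$. With $B=\max(1,2\beta\sup_FV)$, we have $PV\le\lambda V+B/2$ everywhere. This gives A1 for pairs in different cells. The drift condition gives it for pairs outside $F$.

Now let $x\ne y$ share a cell of diameter at most $h$. Both stay put with probability at most $\lambda'$. Let $\omega(h)$ be the supremum of the probability in the definition of locality, over points of $F$ within distance $h$. By Hölder's inequality,

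$$E_{x,y}\,c(X',Y')\le\big(\lambda'+\beta\,\omega(h)^{1-1/p}\big)c(x,y).$$

For small $h$, this is at most $\lambda c(x,y)$. ■

**PROOF OF COROLLARY 1:** By dominated convergence, the kernel is continuous in total variation, so its maximal coupling is local. Fix $0<\lambda<\rho$ and put $a=2/\lambda$. Choose a compact $F$ with $a\,\eta(F^c)\sup\varphi\le1$, and take $V=1+aI_{F^c}$. Then $PV\le2$, so $PV\le\lambda V$ outside $F$.

Since $P(x,\{x\})\le\eta(\{x\})\sup\varphi$, only finitely many holding probabilities exceed $\lambda/2$. Proposition 1 gives A1 and A2. Assumption A3 follows from the total variation bound because $V$ is bounded. ■

**PROOF OF COROLLARY 2:** Choose $\rho<\lambda<\rho''<\min(\rho',1)$, and then $k$ with $D\rho^k<\lambda^k$. We verify Proposition 1 for $P^k$ and $\bar P^k$, with contraction constant $\lambda^k$. The moment condition iterates. The coupling $\bar P^k$ is local, with $k\omega(h)$ in place of $\omega(h)$.

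Fix a state $x_0$. Since $[V]\le1$,

$$P^kV(x)\le P^kV(x_0)+D\rho^k(V(x)+V(x_0)).$$

This is at most $\lambda^kV(x)$ outside a sublevel set $F$ of $V$.

Fix $\lambda'\in(\rho^k,\lambda^k)$. Suppose infinitely many distinct $x_i\in F$ had $P^k(x_i,\{x_i\})>\lambda'$. Then, for every $n$,

$$(\lambda')^n\le P^{kn}(x_i,\{x_i\})\le P^{kn}(x_0,\{x_i\})+D\rho^{kn}\Big(\sup_FV+V(x_0)\Big).$$

The first term on the right tends to zero as $i\to\infty$. Letting $n\to\infty$ afterward gives a contradiction. So Proposition 1 applies.

The $k$-step chain satisfies A3 with rate $(\rho'')^k>\lambda^k$. Write $t=kn+j$ with $0\le j<k$, and take $j$ ordinary steps to form the initial pairs. Theorem 1 gives an unbiased estimator with error $O((\rho'')^te^{Ct/N})$. For a large fixed $N$, this is $O((\rho')^t)$. ■

**PROOF OF PROPOSITION 2:** Distinct rows of $P$ are at total variation distance $2/3$. Hence

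$$P(X_t\ne X_t^*)\ge\tfrac67\big(\tfrac23\big)^t.$$

Since $f$ is injective and integer-valued, $\Delta=f(X_t)-f(X_t^*)$ satisfies $E|\Delta|\ge P(X_t\ne X_t^*)$. An importance sampling estimator is $\Delta$ multiplied by a likelihood ratio, so its second moment is at least $(E|\Delta|)^2$. As $b(t)^2=O((2/9)^t)$, the first assertion follows.

A nonzero integer has at most one representation as $2^i-2^j$. Therefore $f(X')-f(Y')$ is not constant under any coupling of two distinct rows. By compactness, its variance is at least some $v>0$ over all such couplings. The variance of a splitting scheme is then at least $v\,E\sum_iw_i^2I(x_i\ne y_i)$. By the Cauchy–Schwarz inequality, its product with $En$ is at least $v\,P(X_{t-1}\ne X_{t-1}^*)^2$. This proves the second assertion. ■
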